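\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{dsfont}

\newcommand{\w}{\omega}
\newcommand{\1}{\mathds 1}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\im}{im}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{myrem}{Remark}
\newtheorem{ass}{Assumption}

\title{\LARGE \bf
An Elementary Proof of Local Convergence for\\
Optimal Frequency Regulation in Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper revisits two price-based frequency controllers that Stegink,
De Persis and van der Schaft designed for the damped, lossless swing
equations. Their convergence theorem for the internal-model-based controller
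assumes quadratic costs and utilities, and a start near an equilibrium with
angle differences in $(-\pi/2,\pi/2)$. We prove it by differentiating two
explicit functions and integrating once. No invariance principle or other
stability theorem is used, and the proof also gives a limit point and a rate.
Under the same angle condition, a similar argument gives local convergence
for the primal-dual controller with differentiable, strictly concave welfare.
A two-area example shows that the angle condition, which the original
statement of this second result omits, cannot be dropped.
\end{abstract}

\section{Introduction}

Electricity prices can serve as feedback signals that keep a power grid at
its nominal frequency and lead producers and consumers to an efficient
allocation. Prices and rotors then form a single dynamical system, and one
has to show that this system settles. Stegink, De Persis and van der Schaft
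\cite{source} addressed this question for an internal-model-based controller
(their Theorem~1, which they present as their first main contribution) and
for a primal-dual gradient controller (their Theorem~2).

The obstacle is that the energy of the closed loop dissipates through only
some of the variables. The usual remedy is to determine the largest invariant
set without dissipation and to apply LaSalle's principle, see \cite{source},
\cite{trip} and \cite{unifying}. In \cite{unifying} a further argument with
limit sets gives convergence to a single point. Another remedy is to build a
strict Lyapunov function from small cross terms. For controllers of the first
type this is done in \cite{weitenberg}, by means of block matrix estimates.
See \cite{hybrid} for a construction of this kind for a related bidding
mechanism.

In this paper we show directly that the energy has a finite time integral
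under the first controller. Since the energy does not increase, it must tend
to zero. The key step is to write the price error as a linear combination of
the bus angles and the time integrals of the price differences. In these
variables the closed loop is a gradient system with friction in \emph{every}
coordinate, and one identity bounds the integral. This proves
\cite[Theorem~1]{source} under its original hypotheses: quadratic welfare,
and a start near an equilibrium with angle differences in $(-\pi/2,\pi/2)$.
For the second controller, with the same angle condition and strictly concave
welfare, we show instead that the time average of the energy tends to zero.

Several ingredients are known. The energy function and its dissipation are
those of \cite{source} and \cite{trip}, and are rederived below. That
integral control without communication acts as a spring on the angles is used
in \cite{zhao}. The auxiliary function of Section~\ref{sec:intmod} adapts the
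one with which Alvarez \cite{alvarez} studied the heavy ball with friction.
In Section~\ref{sec:grad} we evaluate an auxiliary derivative only where the
dissipation vanishes, which is Matrosov's idea \cite{matrosov},
\cite{malisoff}. Our contribution is the choice of variables and auxiliary
functions for which the unwanted terms cancel exactly.

Section~\ref{sec:prel} fixes the model and the energy function.
Sections~\ref{sec:intmod} and \ref{sec:grad} treat the two controllers and
compare the proofs with earlier ones. Section~\ref{sec:ex} contains the
counterexample, after which we conclude.

\section{Preliminaries}\label{sec:prel}

\subsection{Power network model}
Let $D\in\R^{n\times m}$ be the incidence matrix of a grid with $n$ buses and
$m$ lines, and let $D_c\in\R^{n\times m_c}$ be that of a communication graph
on the same buses. The angle differences $\eta\in\R^m$ and the frequency
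deviations $\w\in\R^n$ obey the swing equations
\begin{equation}\label{eq:swing}
\begin{aligned}
\dot\eta&=D^T\w\\
M\dot\w&=-D\Gamma\sin\eta-A\w+u_g-u_d,
\end{aligned}
\end{equation}
where $u_g$ is the generation and $u_d$ the demand. We use $\w$ in place of
the momentum $p=M\w$ of \cite{source}. The grid may contain cycles, and
$\eta$ need not lie in $\im D^T$. The following is assumed throughout, as in
\cite{source}.

\begin{ass}
Both graphs are connected. The matrices $M$, $A$ and $\Gamma$ are diagonal,
with positive entries $M_i$, $A_i$ and $\gamma_k$.
\end{ass}

Thus $\ker D^T=\ker D_c^T=\R\1$ and $\im D_c=\1^\perp$. We call an
equilibrium \emph{secure} if its angle differences lie in
$\B=(-\pi/2,\pi/2)^m$. This is the security constraint of
\cite[Assumption~2]{source}.

\subsection{Social welfare problem}
Let the cost $C$ be strictly convex and the utility $U$ strictly concave.
Both are differentiable on $\R^n$, and hence have continuous gradients. With
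$u=(u_g,u_d)$, the task is to minimize $R(u)=C(u_g)-U(u_d)$ subject to
$u_g-u_d=D_cv$ for some $v\in\R^{m_c}$. The optimality conditions of this
convex problem are
\begin{equation}\label{eq:kkt}
\begin{gathered}
\nabla C(\bar u_g)=\nabla U(\bar u_d)=\bar\lambda,\\
D_c^T\bar\lambda=0,\qquad \bar u_g-\bar u_d=D_c\bar v .
\end{gathered}
\end{equation}

\subsection{Shifted Hamiltonian}
Each closed loop below has a continuous vector field and a state
$z=(\eta,\w,z_c)$, where $z_c$ belongs to the controller. A trajectory is any
maximal solution. Given an equilibrium $\bar z=(\bar\eta,0,\bar z_c)$, a tilde
denotes the deviation from it, so that $\tilde\eta=\eta-\bar\eta$. Define
\begin{align*}
W(\eta)&=\sum_{k=1}^m\gamma_k\int_{\bar\eta_k}^{\eta_k}
(\sin s-\sin\bar\eta_k)\,ds,\\
e&=\nabla W(\eta)=\Gamma(\sin\eta-\sin\bar\eta),\\
V(z)&=W(\eta)+\tfrac12\w^TM\w+\tfrac12\tilde z_c^T\tau\tilde z_c,
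\end{align*}
where $\tau=\tau^T>0$ is specified with the controller. The sine is strictly
increasing on $[-\pi/2,\pi/2]$. For secure $\bar z$ we therefore have
\begin{equation}\label{eq:W}
0<W(\eta)\le\tilde\eta^Te\qquad
\text{for all }\eta\in\overline{\B}\setminus\{\bar\eta\}.
\end{equation}
In particular, if $\eta$ stays in $\B$ and $V\to0$, then $z\to\bar z$.

\begin{mylem}\label{lem}
Let $\bar z$ be secure and suppose that $\dot V\le0$. Then $\bar z$ has an
open neighborhood $\mathcal O$ such that each trajectory starting in
$\mathcal O$ exists for all $t\ge0$, is bounded, and keeps $\eta$ in $\B$. For
each such trajectory there is a secure equilibrium $(\hat\eta,0,\bar z_c)$
with $\eta(t)-\hat\eta\in\im D^T$ for all $t$.
\end{mylem}

\begin{proof}
Choose $\ell>0$ with $W\ge\ell$ on $\partial\B$, and let
$\mathcal O=\{z:\eta\in\B,\ V(z)<\ell\}$. Since $W\le V<\ell$ along the
trajectory, $\eta$ cannot reach $\partial\B$. The trajectory thus remains in
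the bounded set $\mathcal O$ and exists for all $t\ge0$.

Let $\hat\eta$ minimize $W$ on $\overline{\B}\cap(\eta(0)+\im D^T)$, a compact
set that contains every $\eta(t)$. As $W(\hat\eta)<\ell$, we have
$\hat\eta\in\B$ and so $D\nabla W(\hat\eta)=0$. This says that
$D\Gamma\sin\hat\eta=D\Gamma\sin\bar\eta$, and $\eta$ enters the dynamics only
through this term.
\end{proof}

If $\eta(0)$ and $\bar\eta$ both come from bus angles, that is, lie in
$\im D^T$, one can simply take $\hat\eta=\bar\eta$.

\section{Internal-model-based controller}\label{sec:intmod}

Let $C(u_g)=\frac12u_g^TQ_gu_g+c^Tu_g$ and
$U(u_d)=-\frac12u_d^TQ_du_d+b^Tu_d$, with $Q_g,Q_d$ symmetric positive
definite, and put $Q=Q_g^{-1}+Q_d^{-1}$. The first controller of
\cite{source} is
\begin{equation}\label{eq:c1}
\begin{gathered}
\dot\lambda=-Q\w-D_cD_c^T\lambda,\\
u_g=Q_g^{-1}(\lambda-c),\qquad u_d=Q_d^{-1}(b-\lambda).
\end{gathered}
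\end{equation}
Here $z_c=\lambda$ and $\tau=I$. Let $\Omega_1$ be the set of equilibria of
\eqref{eq:swing}, \eqref{eq:c1}. At an equilibrium $\w\in\R\1$, and summing
the price equations gives $\1^TQ\w=0$. Hence $\w=0$ and $\lambda\in\R\1$.
Summing the swing equations then gives $\1^Tu_g=\1^Tu_d$. All points of
$\Omega_1$ therefore share the price
\begin{equation}\label{eq:price}
\bar\lambda=\1\,\frac{\1^T(Q_g^{-1}c+Q_d^{-1}b)}{\1^TQ\1},
\end{equation}
and the corresponding generation and demand are optimal by \eqref{eq:kkt}.

\subsection{Stability}

\begin{mythm}\label{thm:1}
Each secure $\bar z\in\Omega_1$ has an open neighborhood from which every
trajectory of \eqref{eq:swing}, \eqref{eq:c1} converges to a point of
$\Omega_1$. Along it, $u_g$ and $u_d$ tend to the optimal values
$Q_g^{-1}(\bar\lambda-c)$ and $Q_d^{-1}(b-\bar\lambda)$, with $\bar\lambda$ as
in \eqref{eq:price}.
\end{mythm}

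\begin{proof}
Relative to any equilibrium we have
\[
M\dot\w=-De-A\w+Q\tilde\lambda,\qquad
\dot\lambda=-Q\w-D_cD_c^T\tilde\lambda .
\]
Together with $\dot W=\w^TDe$ this gives
\begin{equation}\label{eq:V1}
\dot V=-\w^TA\w-|D_c^T\tilde\lambda|^2\le0 .
\end{equation}
Take a trajectory as in Lemma~\ref{lem}, and from now on use $\hat\eta$ in
place of $\bar\eta$ in $\tilde\eta$, $W$, $e$ and $V$. At $t=0$ choose
$\theta\in\R^n$ and $\xi\in\R^{m_c}$ such that
\begin{equation}\label{eq:lift}
\tilde\eta=D^T\theta,\qquad -\tilde\lambda=Q\theta+D_c\xi .
\end{equation}
The first equation is solvable by the lemma. Adding a multiple of $\1$ to
$\theta$ makes $\1^T(\tilde\lambda+Q\theta)=0$, and then the second is
solvable too. Let $\dot\theta=\w$ and $\dot\xi=D_c^T\tilde\lambda$. The two
sides of each equation in \eqref{eq:lift} then have equal derivatives, so
\eqref{eq:lift} holds for all $t$.

The function
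\[
G=\theta^TM\w+\tfrac12\theta^TA\theta+\tfrac12|\xi|^2
\]
satisfies, by \eqref{eq:lift} and \eqref{eq:W},
\begin{equation}\label{eq:G1}
\begin{aligned}
\dot G&=\w^TM\w-(D^T\theta)^Te+(Q\theta+D_c\xi)^T\tilde\lambda\\
&=\w^TM\w-\tilde\eta^Te-|\tilde\lambda|^2
\ \le\ \tfrac32\w^TM\w-V .
\end{aligned}
\end{equation}
Put $\kappa=\max_iM_i/A_i$ and $S=G+2\kappa V$. Since $M\le\kappa A$,
\eqref{eq:V1} and \eqref{eq:G1} give $\dot S\le-V$, while
\[
S-\kappa V\ge\tfrac1{2\kappa}(\theta+\kappa\w)^TM(\theta+\kappa\w)\ge0 .
\]
As $V$ is nonnegative and nonincreasing, we obtain
\[
tV(t)\le\int_0^tV(s)\,ds\le S(0).
\]
Hence $V\to0$ and $z\to(\hat\eta,0,\bar\lambda)\in\Omega_1$. The limits of
$u_g$ and $u_d$ are read off from \eqref{eq:c1}.
\end{proof}

The next two remarks are not needed for the theorem.

\begin{myrem}
The cancellation in \eqref{eq:G1} has a mechanical explanation. With
$P(\theta,\xi)=W(\hat\eta+D^T\theta)+\frac12|Q\theta+D_c\xi|^2$, the closed
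loop reads
\[
M\ddot\theta+A\dot\theta=-\nabla_\theta P,\qquad \dot\xi=-\nabla_\xi P .
\]
The skew-symmetric coupling between grid and controller has become part of a
potential, which is convex while $\eta\in\B$, and every coordinate is damped.
Equation \eqref{eq:G1} is the virial identity of this system.
\end{myrem}

\begin{myrem}\label{rem:exp}
The convergence is exponential. Choose $\xi(0)\in\im D_c^T$, so that $\xi$
stays in that space. On $\R^n\times\im D_c^T$ the linear map
$(\theta,\xi)\mapsto(\tilde\eta,\tilde\lambda)$ in \eqref{eq:lift} is
injective, because $\1^TQ\1>0$. Also, $W$ dominates a positive multiple of
$|\tilde\eta|^2$ on $\overline{\B}$, because
$(\sin s-\sin\hat\eta_k)/(s-\hat\eta_k)$ extends to a positive continuous
function on $[-\pi/2,\pi/2]$. Hence $\kappa V\le S\le\sigma V$ for some
$\sigma>0$, and $\dot S\le-S/\sigma$.
\end{myrem}

\section{Primal-dual gradient controller}\label{sec:grad}

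We return to general $C$ and $U$ as in Section~\ref{sec:prel}. The second
controller of \cite{source} is
\begin{equation}\label{eq:c2}
\begin{aligned}
\tau_g\dot u_g&=-\nabla C(u_g)+\lambda-\w\\
\tau_d\dot u_d&=\nabla U(u_d)-\lambda+\w\\
\tau_v\dot v&=-D_c^T\lambda\\
\tau_\lambda\dot\lambda&=D_cv-u_g+u_d .
\end{aligned}
\end{equation}
Now $z_c=(u_g,u_d,v,\lambda)$ and
$\tau=\text{blockdiag}(\tau_g,\tau_d,\tau_v,\tau_\lambda)$. Let $\Omega_2$ be
the set of equilibria of \eqref{eq:swing}, \eqref{eq:c2}. At an equilibrium
$\w\in\R\1$ and $\1^TA\w=\1^T(u_g-u_d)=0$, so $\w=0$. Thus $\Omega_2$ is
described by \eqref{eq:kkt} together with $\bar\w=0$ and
$D\Gamma\sin\bar\eta=\bar u_g-\bar u_d$.

\subsection{Stability}
The statement of \cite[Theorem~2]{source} does not require $\bar z$ to be
secure. Its proof, however, uses the positivity of $V$ that was obtained
under this condition, and the condition is explicit in
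\cite[Theorem~1]{unifying}. Without it the statement is false, as
Section~\ref{sec:ex} shows.

\begin{mythm}\label{thm:2}
Each secure $\bar z\in\Omega_2$ has an open neighborhood from which every
trajectory of \eqref{eq:swing}, \eqref{eq:c2} converges to a point of
$\Omega_2$.
\end{mythm}

\begin{proof}
Relative to any equilibrium, the coupling terms in $\dot V$ cancel in pairs
and leave
\[
\dot V=-\w^TA\w-\tilde u^T(\nabla R(u)-\nabla R(\bar u))\le0 .
\]
Take a trajectory as in Lemma~\ref{lem} and let $\K$ be its compact closure.
Replace $\bar\eta$ by $\hat\eta$, and replace $\bar v$ by the
$\tau_v$-orthogonal projection of $v(0)$ onto $\bar v+\ker D_c$. The new
$\bar z$ is a secure equilibrium. Relative to it, $\tilde\eta\in\im D^T$ and
$\tau_v\tilde v\in\im D_c^T$ for all $t$, and hence on $\K$. Writing $^+$ for
the pseudoinverse, put
\begin{align*}
\theta&=(D^T)^+\tilde\eta,\\
\psi&=\tau_g\tilde u_g+(D_c^T)^+(\tau_v\tilde v+D_c^T\tau_g\tilde u_g),\\
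G&=\theta^TM\w-\psi^T\tau_\lambda\tilde\lambda .
\end{align*}
We regard derivatives along the vector field as continuous functions of the
state. At a point of $\K$ where $\dot V=0$, strict convexity gives $\w=0$ and
$\tilde u=0$. At such a point $\tau_g\dot u_g=\tilde\lambda$, and
\[
M\dot\w=-De,\quad \tau_\lambda\dot\lambda=D_c\tilde v,\quad
\dot\psi=\tilde\lambda,\quad D_c^T\psi=\tau_v\tilde v .
\]
By \eqref{eq:W} it follows that, at such a point,
\[
\dot G=-\tilde\eta^Te-\tilde\lambda^T\tau_\lambda\tilde\lambda
-\tilde v^T\tau_v\tilde v\le-V .
\]
For any $\varepsilon>0$, the open sets $\{\dot G+N\dot V+V<\varepsilon\}$,
$N=1,2,\dots$, therefore cover $\K$. They increase with $N$, so one of them
contains $\K$. Since $G+NV$ is bounded on $\K$, integration yields
\[
tV(t)\le\int_0^tV(s)\,ds\le\varepsilon t+\text{const}.
\]
As $\varepsilon$ is arbitrary, $V\to0$ and $z\to\bar z\in\Omega_2$.
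\end{proof}

\subsection*{Comparison with earlier proofs}
The proofs in \cite{source}, \cite{trip}, \cite{unifying} and ours share the
function $V$ and the trapping of trajectories in a sublevel set. For
Theorem~\ref{thm:1}, the identity \eqref{eq:G1} and one integration then
replace three steps: the description of the largest invariant set, the
invariance principle, and the limit-set argument for convergence to a point.
The only fact we import from the theory of differential equations is that
solutions exist and continue as long as they are bounded.

The closest proof without an invariance principle is that of
\cite{weitenberg}, which has diagonal costs and also allows buses without
inertia. It uses two cross terms with small weights, a change of controller
coordinates, and a positivity proof for a state-dependent $4\times4$ block
matrix. In \eqref{eq:G1} no mixed term is left to estimate, and the
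exponential rate costs only Remark~\ref{rem:exp}.

For Theorem~\ref{thm:2} the gain is in prerequisites and not in length. If
LaSalle's principle is granted and only convergence to the set $\Omega_2$ is
wanted, the argument of \cite{source} takes fewer lines. The proof above
needs only a finite subcover, and it identifies the limit point from the
initial state.

\section{A counterexample with two areas}\label{sec:ex}

The following example is independent of the proofs above. It is modeled on
the running solutions of a weakly damped pendulum with constant torque
\cite{tricomi}. Let $n=2$, $D=D_c=(1,-1)^T$, $\Gamma=1$, $A=I$, $\tau=I$,
$M=\mu I$, and
\[
C(u_g)=\tfrac12|u_g|^2,\qquad U(u_d)=-\tfrac12|u_d|^2+u_{d1}+3u_{d2}.
\]
Then $\Omega_2$ consists of the points with $\w=0$, $u_g=\lambda=(1,1)^T$,
$u_d=(0,2)^T$, $v=1$ and $\eta\in\pi/2+2\pi\mathbb Z$.

\begin{myprop}
For large $\mu$, every neighborhood of the equilibrium with $\bar\eta=\pi/2$
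contains the initial state of a trajectory that does not converge to the set
$\Omega_2$.
\end{myprop}

\begin{proof}
The states with $\w=\nu D$, $\tilde u_g=-\tilde u_d=\zeta_1D$,
$\tilde\lambda=\zeta_2D$ and $\tilde v=\zeta_3$ form an invariant set. On it,
with $F=1-\sin\eta\ge0$ and $h=(1,0,0)^T$,
\begin{gather*}
\dot\eta=2\nu,\qquad \mu\dot\nu=F-\nu+2\zeta_1,\\
\dot\zeta=H\zeta-\nu h,\qquad
H=\begin{bmatrix}-1&1&0\\-2&0&1\\0&-2&0\end{bmatrix}.
\end{gather*}
The characteristic polynomial $s^3+s^2+4s+2$ of $H$ is Hurwitz. Hence there
are an inner product on $\R^3$ and a $\beta>0$ with
$\langle\zeta,H\zeta\rangle\le-2\beta\|\zeta\|^2$. Scale the inner product so
that $\|h\|=\beta$, and choose $\rho>1$ with
$2|\zeta_1|\le(\rho-1)\|\zeta\|$ for all $\zeta$. These choices do not involve
$\mu$. Take $\mu>\max\{\rho/\beta,\pi\rho^2\}$.

Start at $\eta=\pi/2$, $\zeta=0$ and any $\nu>0$. As long as
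$\|\zeta\|\le\nu$ we have
\begin{equation}\label{eq:run}
\mu\dot\nu\ge F-\rho\nu ,
\end{equation}
so $\nu$ remains positive. At a first time with $\|\zeta\|=\nu$ we would get
$\frac{d}{dt}\|\zeta\|\le-\beta\nu<\dot\nu$, which is impossible. Thus $\nu>0$
and \eqref{eq:run} hold for all $t\ge0$.

Suppose that the trajectory converges to $\Omega_2$. Then $\nu\to0$ and $\eta$
increases to a finite limit $\eta_\infty\ge5\pi/2$. Define $t_0$ by
$\eta(t_0)=\eta_\infty-2\pi$. For $t\ge t_0$, integrating \eqref{eq:run} gives
\[
\mu\nu(t)+\int_t^\infty F\,ds\le\rho\int_t^\infty\nu\,ds\le\pi\rho .
\]
The integral of $1-\sin\eta$ over a full turn is $2\pi$, so
\[
2\pi=\int_{t_0}^\infty 2\nu F\,ds\le\frac{2\pi^2\rho^2}{\mu}<2\pi ,
\]
a contradiction.
\end{proof}

\section{Conclusions and future research}
Near a secure equilibrium, both controllers of \cite{source} drive the grid
to a single equilibrium with nominal frequency and maximal welfare. In each
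case this follows from a bound on the time integral of the shifted
Hamiltonian. For the internal-model-based controller the bound comes from one
identity, which also yields exponential convergence. For the primal-dual
controller the security constraint cannot be removed, or even weakened to
$|\bar\eta_k|\le\pi/2$.

\subsection*{Future research}
We have treated constant voltages and no capacity limits. It would be useful
to know whether equally short identities exist for the models of \cite{trip}
and \cite{unifying}, which include voltage dynamics and, in the latter case,
inequality constraints.

\end{document}
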